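# Converse Lyapunov Theorems for the Invariant States of Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient Lyapunov conditions for the trace-norm stability of the set of invariant states of an identity-preserving quantum dynamical semigroup. The Hilbert space is separable and the generator may be unbounded. The set is globally asymptotically stable if and only if there are no undamped oscillations and a two-level system of Lyapunov inequalities has a solution. For irreducible semigroups this reduces to a single inequality, which gives a quantum version of Foster's theorem. When the invariant set is finite-dimensional, we also characterize exponential convergence. It holds from one faithful state and from all states dominated by a multiple of an invariant state if and only if there are no undamped oscillations and a geometric Lyapunov inequality has a solution.

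## 1. Introduction

Lyapunov's method certifies stability without solving the equations of motion. Converse theorems show that nothing is lost by using it, because every stable system has such a certificate. For differential equations, this goes back to Massera (1949). For irreducible Markov chains on a countable set, a Lyapunov inequality characterizes positive recurrence (Foster, 1953), and a stronger one characterizes geometric ergodicity (Popov, 1977; Meyn and Tweedie, 1993).

For open quantum systems, Lyapunov operators have mostly supplied sufficient conditions. Fagnola and Rebolledo (2001) obtained an invariant state from an inequality of the type $\mathcal L(V)\le b-F$, where $F$ has compact resolvent. Pan et al. (2014) developed related criteria for control problems. Explicit Lyapunov operators and weighted trace norms are also standard tools for bosonic systems (Azouit et al., 2016; Gondolf et al., 2024).

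The starting point of this article is the Lyapunov criterion of Emzir, Woolley and Petersen (2020, §3) for the set $\mathscr C_*$ of invariant states. It assumes a bounded generator and a bounded Lyapunov operator whose ground states are exactly $\mathscr C_*$. This excludes, for instance, a unique mixed steady state. The criterion is stated only as a sufficient condition. Moreover, its assertion on asymptotic stability needs a further hypothesis in infinite dimension, as Example 5.1 shows.

Exact conditions for convergence are known from ergodic theory. They are expressed through the long-time behavior of the semigroup, or they assume that an invariant state exists (Frigerio and Verri, 1982; Carbone and Girotti, 2021; Mousset and Amini, 2025; Fagnola and Girotti, 2025). Recent exponential estimates use spectral gaps (Becker et al., 2026) or Doeblin conditions (Kania and Niwiński, 2026). The closest converse Lyapunov theorem we know is that of Benoist, Pellegrini and Ticozzi (2017), for attractive subspaces in finite dimension.

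We prove converse theorems for identity-preserving quantum dynamical semigroups on a separable Hilbert space, with no assumption on the form of the generator.

1. The set $\mathscr C_*$ is globally asymptotically stable if and only if there are no undamped oscillations and two Lyapunov conditions hold (Theorem 8). The first drives the state into a ground space. The second prevents escape to infinity within that space.
2. An irreducible semigroup has an invariant state if and only if $\mathcal L(V)\le K-1$ for some positive self-adjoint $V$ and compact $K$. For such semigroups, the Fagnola–Rebolledo condition is therefore necessary, and we identify its optimal constant $b$ (Corollary 9).
3. Suppose $\mathscr C_*$ is finite-dimensional and there are no undamped oscillations. Then $\mathcal L(V)\le K-\gamma V$ has a solution with $V\ge1$, $\gamma>0$ and $K$ compact if and only if one faithful state, and every state dominated by a multiple of an invariant state, converges exponentially (Theorem 14). For a unique faithful invariant state with detailed balance, this is equivalent to a spectral gap (Corollary 15).

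The main contribution is necessity. The classical proofs take $V$ to be a moment of a hitting time. A quantum hitting time requires repeated measurements, which change the dynamics, so we use other constructions. For the first two results, we combine the vanishing discount method of dynamic programming (Schäl, 1993) with Γ-convergence of quadratic forms (Dal Maso, 1993). For the third, we sum operator majorants over time intervals of doubling length.

### 1.1 Notation

The Hilbert space $\mathscr H\neq\{0\}$ is complex and separable. We write $\mathfrak B(\mathscr H)$ for the bounded operators and $\mathfrak I_1(\mathscr H)$ for the trace class, with norms $\|\cdot\|$ and $\|\cdot\|_1$. A *state* is a density operator, and it is *faithful* if its kernel is trivial. Scalars stand for multiples of the identity, and $X[\psi]=\langle\psi,X\psi\rangle$.

Let $\omega\ge0$ be trace class and let $P$ be a projection. The Cauchy–Schwarz inequality, applied to $\omega-P\omega P=(1-P)\omega+P\omega(1-P)$, gives
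$$\|\omega-P\omega P\|_1\le 2\big(\operatorname{tr}\omega\cdot\operatorname{tr}(\omega(1-P))\big)^{1/2}.\tag{1}$$

## 2. Quantum Dynamical Semigroups

This section fixes the meaning of Lyapunov inequalities for unbounded operators and collects the ergodic theory that we need.

**Definition 1.** A *quantum dynamical semigroup* (QDS) is a semigroup $(\mathcal T_t)_{t\ge0}$ of normal completely positive maps on $\mathfrak B(\mathscr H)$ such that $\mathcal T_0=\mathrm{id}$, $\mathcal T_t(1)=1$, and $t\mapsto\operatorname{tr}(\rho\,\mathcal T_t(X))$ is continuous for all $\rho$ and $X$.

We denote its generator by $\mathcal L$. The predual $\mathcal S_t$ is a strongly continuous contraction semigroup on $\mathfrak I_1(\mathscr H)$, and we write $\rho_t=\mathcal S_t(\rho)$. For each $t$ there are Kraus operators $A_k$ with $\rho_t=\sum_kA_k\rho A_k^*$.

A closed subspace is an *enclosure* if states supported in it remain supported in it. Equivalently, it is invariant under all Kraus operators. It is also equivalent that $\mathcal T_t(Q)\le Q$ for all $t$, where $Q$ projects onto the orthogonal complement. A QDS restricts to each enclosure. It is *irreducible* if its only enclosures are $\{0\}$ and $\mathscr H$.

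The support of an invariant state is an enclosure. The positive and negative parts of a self-adjoint fixed point of $\mathcal S_t$ are again fixed. If $\mathscr C_*\ne\emptyset$, separability provides an invariant state whose support $\mathscr H_+$ contains the supports of all the others. We write $P_+$ for the projection onto $\mathscr H_+$, and put $P_+=0$ if $\mathscr C_*=\emptyset$.

An *extended observable* is a function $V[\psi]=\sup_nV_n[\psi]\in[0,\infty]$, where $(V_n)$ is an increasing sequence of bounded positive operators. Countable sums of extended observables are extended observables. We set
$$D(V)=\{\psi:V[\psi]<\infty\},\qquad \operatorname{tr}(\rho V)=\sup_n\operatorname{tr}(\rho V_n).$$
Thus $\operatorname{tr}(\rho V)=\sum_iV[\psi_i]$ whenever $\rho=\sum_i|\psi_i\rangle\langle\psi_i|$.

By the monotone convergence theorem for forms (Simon, 1978), $V$ is the quadratic form of a positive self-adjoint operator on $\overline{D(V)}$. If $D(V)$ is dense, we call $V$ a *positive observable*. These are exactly the positive self-adjoint operators on $\mathscr H$, and for each of them the states of finite expectation are dense.

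A positive observable is *coercive* if it has compact resolvent. Every state has finite expectation for some coercive observable: take one that is diagonal in its eigenbasis, with slowly growing eigenvalues.

**Definition 2.** For extended observables $V,B,F$, the inequality $\mathcal L(V)\le B-F$ means that, for all states $\rho$ and all $t\ge0$,
$$\operatorname{tr}(\rho_tV)+\int_0^t\operatorname{tr}(\rho_sF)\,ds\le\operatorname{tr}(\rho V)+\int_0^t\operatorname{tr}(\rho_sB)\,ds.\tag{2}$$

It suffices to check (2) on pure states. If all three operators are bounded and $V$ is in the domain of $\mathcal L$, then (2) is the usual operator inequality. We will use the standard identity
$$(\mathcal L+\gamma)\Big(\int_0^\tau e^{\gamma s}\mathcal T_s(X)\,ds\Big)=e^{\gamma\tau}\mathcal T_\tau(X)-X,\qquad X\in\mathfrak B(\mathscr H).\tag{3}$$

**Definition 3.** Let $d(\rho,\mathscr C_*)=\inf_{\sigma\in\mathscr C_*}\|\rho-\sigma\|_1$.

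1. The set $\mathscr C_*$ is *globally asymptotically stable* (GAS) if it is nonempty and $d(\rho_t,\mathscr C_*)\to0$ for every state $\rho$.
2. It is *globally exponentially stable* (GES) if it is nonempty and there are $C,\beta>0$ with $d(\rho_t,\mathscr C_*)\le Ce^{-\beta t}d(\rho,\mathscr C_*)$ for all $\rho$ and $t$.
3. The QDS is *non-oscillating* if there are no nonzero $x\in\mathfrak I_1(\mathscr H)$ and real $\nu\ne0$ with $\mathcal S_tx=e^{i\nu t}x$ for all $t$.

Contractivity makes $d(\rho_t,\mathscr C_*)$ nonincreasing, so stability in the sense of Lyapunov is automatic. It also gives $\|\rho_s-\rho_t\|_1\le2d(\rho_t,\mathscr C_*)$ for $s\ge t$. Hence, if $d(\rho_t,\mathscr C_*)\to0$, then $\Pi\rho=\lim_t\rho_t$ exists in $\mathscr C_*$, and
$$\|\rho_t-\Pi\rho\|_1\le2d(\rho_t,\mathscr C_*).\tag{4}$$

The next two statements are essentially known (Frigerio and Verri, 1982; Fagnola and Rebolledo, 2001; Fagnola and Girotti, 2025). We prove them in the form needed here.

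**Proposition 4.** *The set $\mathscr C_*$ is GAS if and only if the QDS is non-oscillating and*
$$\operatorname{tr}(\rho_tP_+)\to1\quad\text{for every state }\rho.\tag{5}$$
*If $\mathscr C_*$ has at most one element, then (5) alone suffices.*

**Proof.** Necessity follows from (4). Assume (5), and let $\sigma\in\mathscr C_*$ have support $\mathscr H_+$. Given $\rho$ and $\varepsilon>0$, compress $\rho_t$, for a large $t$, by a finite-rank spectral projection of $\sigma$. By (1), this gives an operator $0\le\omega\le c\sigma$ with $\|\rho_t-\omega\|_1\le\varepsilon$.

The order interval $[0,c\sigma]$ is invariant, and (1) shows that it is totally bounded. By contractivity, every orbit is therefore relatively compact. If the QDS is non-oscillating, fact (S1) of the Appendix shows that every orbit converges. Hence $\mathscr C_*$ is GAS.

It remains to exclude oscillations when $\mathscr C_*=\{\sigma\}$. Suppose that $\mathcal S_tx=e^{i\nu t}x$ with $x\ne0$ and $\nu\ne0$. By (1) and (5), $x=P_+xP_+$. We may thus restrict to $\mathscr H_+$, where $\sigma$ is faithful.

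Choose $X_0$ with $\operatorname{tr}(xX_0)\ne0$. Let $X$ be a weak* cluster point of $t^{-1}\int_0^te^{-i\nu s}\mathcal T_s(X_0)\,ds$ as $t\to\infty$. Then $\operatorname{tr}(xX)\neq0$ and $\mathcal T_t(X)=e^{i\nu t}X$. With $R_k=XA_k-e^{i\nu t}A_kX$, we compute
$$\sum_kR_k^*R_k=\mathcal T_t(X^*X)-X^*X.$$
The right side has expectation zero in $\sigma$, so $XA_k=e^{i\nu t}A_kX$. Likewise $X^*A_k=e^{-i\nu t}A_kX^*$.

It follows that $X^*X\sigma$, $XX^*\sigma$ and $X\sigma X^*$ are fixed by $\mathcal S_t$, so they are multiples of $\sigma$. After scaling, $X$ is a unitary commuting with $\sigma$, and it therefore has pure point spectrum. However, $\mathcal S_t(X^n\sigma)=e^{-in\nu t}X^n\sigma$ gives $\operatorname{tr}(X^n\sigma)=0$ for all $n\ne0$. The spectral distribution of $X$ in the state $\sigma$ is then uniform on the circle, a contradiction. ∎

**Lemma 5.** *For every state $\rho$ and every compact $K\ge0$,*
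$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{tr}(\rho_sK)\,ds\le\|K\|\lim_{t\to\infty}\operatorname{tr}(\rho_tP_+).$$

**Proof.** The limit on the right exists because $\mathscr H_+$ is an enclosure. Choose time averages $\bar\rho_n$ that realize the upper limit and converge, when tested against compact operators, to some $\omega\ge0$. Every bounded $Y\ge0$ is an increasing limit of positive finite-rank operators, so $\operatorname{tr}(\omega Y)\le\liminf_n\operatorname{tr}(\bar\rho_nY)$.

Take $Y=\mathcal T_t(K')$ with $K'\ge0$ compact. Since $\|\mathcal S_t\bar\rho_n-\bar\rho_n\|_1\to0$, we obtain $\mathcal S_t\omega\le\omega$. The traces agree, so $\omega$ is invariant and is supported in $\mathscr H_+$. Thus $\operatorname{tr}(\omega K)\le\|K\|\operatorname{tr}(\omega P_+)$, and the choice $Y=P_+$ finishes the proof. ∎

## 3. Stability of Quantum Systems I: Asymptotic Stability

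We first characterize attraction to a subspace. The construction is an operator version of the classical integral construction of Massera (1949).

**Lemma 6.** *Let $\mathscr H_0$ be a closed subspace, and let $Q$ project onto $\mathscr H_0^\perp$. The following are equivalent.*

1. *$\mathscr H_0$ is an enclosure, and $\operatorname{tr}(\rho_tQ)\to0$ for every state $\rho$.*
2. *There are positive observables $U,W$ with $\ker U=\mathscr H_0$, and constants $c_\varepsilon>0$, such that*
$$\mathcal L(U)\le-W,\qquad Q\le\varepsilon U+c_\varepsilon W\quad\text{for every }\varepsilon>0.\tag{A1}$$

*In that case $W$ can be chosen bounded.*

**Proof.** Assume (A1). Then $\operatorname{tr}(\rho_tU)\le\operatorname{tr}(\rho U)$, so $\ker U$ is an enclosure and $\operatorname{tr}(\rho_tQ)$ is nonincreasing. Therefore
$$t\operatorname{tr}(\rho_tQ)\le\int_0^t\operatorname{tr}(\rho_sQ)\,ds\le(\varepsilon t+c_\varepsilon)\operatorname{tr}(\rho U).$$
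This proves the convergence when $\operatorname{tr}(\rho U)<\infty$. Density and contractivity give it for all states.

Conversely, assume the first condition. The operators $Q_t=\mathcal T_t(Q)$ then decrease to zero. Fix a faithful state $\rho^0$, and choose increasing times $t_k\ge2^k$ such that
$$M_k=\frac1{t_k}\int_0^{t_k}Q_s\,ds\quad\text{satisfies}\quad\operatorname{tr}(\rho^0M_k)\le2^{-k}.$$
Put
$$U=Q+\sum_{k\ge1}M_k,\qquad W=\sum_{k\ge1}\frac{Q-Q_{t_k}}{t_k}.$$
The operator $W$ is bounded and positive. Since $\operatorname{tr}(\rho^0U)<\infty$, the domain $D(U)$ is dense. Since $M_k\le Q\le U$, we have $\ker U=\mathscr H_0$. Identity (3) and $Q_t\le Q$ give $\mathcal L(U)\le-W$. Finally, $Q_{t_k}\le M_j$ for $j\le k$, so
$$Q=Q_{t_k}+(Q-Q_{t_k})\le k^{-1}U+t_kW.\qquad∎$$

The next lemma is the central step. It produces a Lyapunov operator from the mere existence of an invariant state.

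**Lemma 7.** *Let $\sigma$ be an invariant state, and let $F$ be coercive with $b=\operatorname{tr}(\sigma F)<\infty$. There is an extended observable $V$ such that*
$$\mathcal L(V)\le b-F$$
*and $\overline{D(V)}$ is a nonzero enclosure.*

**Proof.** For $n\ge1$, define the bounded operators
$$F_n=\min(F,n),\qquad R_n=\int_0^\infty e^{-s/n}\mathcal T_s(F_n)\,ds,\qquad V_n=R_n-m_n,$$
where $m_n$ is the minimum of the spectrum of $R_n$. Then $V_n\ge0$ and $0\le m_n\le\operatorname{tr}(\sigma R_n)\le nb$. Splitting the integral at $t$ gives, for every positive trace-class $\rho$,
$$\begin{aligned}e^{-t/n}\operatorname{tr}(\rho_tV_n)+\int_0^te^{-s/n}\operatorname{tr}(\rho_sF_n)\,ds&=\operatorname{tr}(\rho V_n)+m_n(1-e^{-t/n})\operatorname{tr}\rho\\&\le\operatorname{tr}(\rho V_n)+bt\operatorname{tr}\rho.\end{aligned}\tag{6}$$

We first find a convergent sequence of unit vectors on which the $V_n$ stay bounded. Zero is in the spectrum of $V_n$, so some state $\rho$, depending on $n$, has $\operatorname{tr}(\rho V_n)\le1$. Applying (6) for $0\le t\le1$ gives
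$$\int_0^1\operatorname{tr}\big(\rho_s(V_n+F_n)\big)\,ds\le c:=2e(1+b).$$
Hence there is a unit vector $\varphi_n$ with $V_n[\varphi_n]+F_n[\varphi_n]\le c$. For $0<r\le n$, it satisfies
$$\|1_{(r,\infty)}(F)\varphi_n\|^2\le c/r.$$
The projections $1_{[0,r]}(F)$ have finite rank. Therefore a subsequence of $(\varphi_n)$ converges in norm to a unit vector $\varphi$.

Apply Lemma 17 of the Appendix along this subsequence, and let $V$ be the resulting extended observable. Part 1 of that lemma gives $V[\varphi]\le c$, so $D(V)\ne\{0\}$.

Now let $\psi\in D(V)$ be a unit vector and let $\rho=|\psi\rangle\langle\psi|$. Take $n_j$ and $\psi_j\to\psi$ from part 2 of Lemma 17, and apply (6) to $|\psi_j\rangle\langle\psi_j|$ with $n=n_j$. The right side has upper limit at most $V[\psi]+bt$. For the first term on the left, Fatou's lemma and part 1 give
$$\liminf_j\sum_kV_{n_j}[A_k\psi_j]\ge\sum_kV[A_k\psi]=\operatorname{tr}(\rho_tV).$$
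In the integral, bound $F_{n_j}$ below by a fixed $F_r$, let $j\to\infty$, and then let $r\to\infty$. We obtain
$$\operatorname{tr}(\rho_tV)+\int_0^t\operatorname{tr}(\rho_sF)\,ds\le V[\psi]+bt.$$
For $\psi\notin D(V)$ this inequality is trivial, so $\mathcal L(V)\le b-F$. It also shows that $A_kD(V)\subset D(V)$, so $\overline{D(V)}$ is an enclosure. ∎

We can now state the first main result.

**Theorem 8.** *The set $\mathscr C_*$ of a QDS is GAS if and only if the QDS is non-oscillating and both of the following conditions hold.*

1. *There are positive observables $U,W$ satisfying (A1), where $Q$ projects onto $(\ker U)^\perp$.*
2. *On the enclosure $\mathscr H_0=\ker U$, there are positive observables $V,B,F$, with $F$ coercive and $D(V)\cap D(B)$ dense in $\mathscr H_0$, such that the restricted QDS satisfies*
$$\mathcal L(B)\le0,\qquad\mathcal L(V)\le B-F.\tag{A2}$$

*If $\mathscr C_*$ has at most one element, the non-oscillation condition can be omitted. If $\mathscr C_*$ is GAS and finite-dimensional, then $B$ can be chosen constant.*

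**Proof.** *Sufficiency.* By Lemma 6, $\mathscr H_0$ is an enclosure and $\operatorname{tr}(\rho_tQ)\to0$ for all $\rho$. Let $\rho$ be a state on $\mathscr H_0$ with $\operatorname{tr}(\rho(V+B))<\infty$. Then (A2) gives
$$\frac1t\int_0^t\operatorname{tr}(\rho_sF)\,ds\le\operatorname{tr}(\rho B)+\frac{\operatorname{tr}(\rho V)}t.$$
Apply Lemma 5 to the finite-rank projection $K=1_{[0,r]}(F)$. This yields $\lim_t\operatorname{tr}(\rho_tP_+)\ge1-\operatorname{tr}(\rho B)/r$ for every $r>0$, so the limit is one. By density, this holds for every state on $\mathscr H_0$.

For an arbitrary state, (1) now gives
$$\lim_{s\to\infty}\operatorname{tr}\big(\rho_{t+s}(1-P_+)\big)\le2\operatorname{tr}(\rho_tQ)^{1/2}.$$
Letting $t\to\infty$ proves (5). Proposition 4 shows that $\mathscr C_*$ is GAS, and it also covers the case of at most one invariant state.

*Necessity.* By Proposition 4, the QDS is non-oscillating and (5) holds. Lemma 6 gives (A1) with $\mathscr H_0=\mathscr H_+$. We work from now on in $\mathscr H_+$, which carries a faithful invariant state $\sigma$.

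If $P$ projects onto an enclosure, then $\mathcal T_t(P)\ge P$. Both sides have the same expectation in $\sigma$, so they are equal. The orthogonal complement is then an enclosure too, and $P$ commutes with all Kraus operators. In particular, $P\sigma P$ is invariant.

Call a nonzero enclosure *good* if it carries a positive observable $V$ and a coercive $F$ with $\mathcal L(V)\le b-F$ for some constant $b$. We claim that every nonzero enclosure $\mathscr K$ contains a good one. Since $\mathscr K$ carries an invariant state, Lemma 7 applies on $\mathscr K$ with a suitable $F$. Let $\mathscr K'=\overline{D(V)}$, and restrict the forms $V$ and $F$ to $\mathscr K'$.

We check that the restriction of $F$ is coercive. Let $\psi\in D(V)$ be a unit vector and let $\rho=|\psi\rangle\langle\psi|$. By (2), $\operatorname{tr}(\rho_sF)<\infty$ for almost every $s$. For such $s$, the state $\rho_s$ is supported in $\overline{D(F)\cap\mathscr K'}$. Letting $s\to0$ shows that $\psi$ belongs to this subspace. Thus the restriction of $F$ is densely defined. Its form domain embeds compactly in $\mathscr K'$, so it has compact resolvent. This proves the claim.

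Take a maximal family of mutually orthogonal good enclosures. It is countable, and we list it as $\mathscr K_1,\mathscr K_2,\dots$, with data $V_j,F_j,b_j$. The orthogonal complement of their sum is an enclosure, so it is zero by the claim. Set
$$V=\bigoplus_jV_j,\qquad F=\bigoplus_j(F_j+j),\qquad B=\bigoplus_j(b_j+j).$$
Then $F$ is coercive and $D(V)\cap D(B)$ is dense. The projections onto the $\mathscr K_j$ commute with the Kraus operators, so (A2) follows by summing over the blocks.

Each $\mathscr K_j$ supports an invariant state. If $\mathscr C_*$ is finite-dimensional, there are therefore finitely many blocks, and $B$ can be replaced by $\|B\|$. ∎

For irreducible systems, we obtain a quantum form of Foster's theorem.

**Corollary 9.** *For an irreducible QDS, the following are equivalent.*

1. *There is an invariant state.*
2. *There is a state $\sigma$ with $\|\rho_t-\sigma\|_1\to0$ for every state $\rho$.*
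3. *$\mathcal L(V)\le b-F$ for some positive observable $V$, coercive $F$ and constant $b\ge0$.*
4. *$\mathcal L(V)\le K-1$ for some positive observable $V$ and compact $K\ge0$.*

*If these hold, then for a given coercive $F$ and constant $b\geq0$, the inequality in statement 3 has a solution $V$ if and only if $b\ge\operatorname{tr}(\sigma F)$.*

**Proof.** Assume statement 1. All invariant states are faithful, so $P_+=1$. If there were two of them, the positive and negative parts of their difference would give invariant states with orthogonal supports. Hence there is only one, and Proposition 4 gives statement 2. Clearly statement 2 implies statement 1.

Lemma 7 gives $1\Rightarrow3$, because irreducibility forces $\overline{D(V)}=\mathscr H$. For $3\Rightarrow4$, take the finite-rank operator $K=(b+1-F)_+$.

Under statement 4, a state with $\operatorname{tr}(\rho V)<\infty$ satisfies $\liminf_t t^{-1}\int_0^t\operatorname{tr}(\rho_sK)\,ds\ge1$. Lemma 5 then gives $P_+\ne0$, which is statement 1.

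Finally, Lemma 7 supplies $V$ whenever $b\ge\operatorname{tr}(\sigma F)$. Conversely, divide (2) by $t$ and use statement 2. This gives $\operatorname{tr}(\sigma\min(F,r))\le b$ for every $r$. ∎

In the ground-state setting of Emzir et al. (2020), condition (A1) is all that is needed.

**Corollary 10.** *Suppose that $\mathscr C_*$ consists of all states supported in a nonzero closed subspace $\mathscr H_0$, and let $Q$ project onto $\mathscr H_0^\perp$.*

1. *$\mathscr C_*$ is GAS if and only if (A1) has a solution with $\ker U=\mathscr H_0$.*
2. *$\mathscr C_*$ is GES if and only if there are $c,\gamma>0$ and $U$ with $Q\le U\le cQ$ and $\mathcal L(U)\le-\gamma U$.*

**Proof.** By (1), $\operatorname{tr}(\rho Q)\le d(\rho,\mathscr C_*)\le3\operatorname{tr}(\rho Q)^{1/2}$. Part 1 is therefore Lemma 6.

If $U$ is as in part 2, then $\operatorname{tr}(\rho_tQ)\le ce^{-\gamma t}$. By (4) and linearity, $\|(\mathcal S_t-\Pi)x\|_1\le6\sqrt c\,e^{-\gamma t/2}\|x\|_1$ for self-adjoint $x$. Taking $x=\rho-\sigma$ with $\sigma\in\mathscr C_*$ proves GES.

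Conversely, GES and $\mathcal T_t(Q)\le Q$ give $\mathcal T_t(Q)\le2Ce^{-\beta t}Q$. The operator $U=Q+\int_0^\infty\mathcal T_t(Q)\,dt$ then satisfies $Q\le U\le cQ$ with $c=1+2C/\beta$. It also satisfies $\mathcal L(U)\le-Q\le-U/c$. ∎

**Remark 11.** The second inequality in (A1) is a uniform version of the strict decrease assumed by Emzir et al. It follows from strict decrease when $U$ is coercive on $\mathscr H_0^\perp$. Indeed, suppose that $\mathcal L(U)\le-W$ and that $W[\psi]>0$ for $\psi\notin\mathscr H_0$. Both forms vanish on $\mathscr H_0$. If the inequality failed for some $\varepsilon$, there would be unit vectors $\psi_n\perp\mathscr H_0$ with $\varepsilon U[\psi_n]+nW[\psi_n]<1$. A subsequence would converge to a unit vector $\psi\perp\mathscr H_0$ with $W[\psi]=0$, which is impossible.

## 4. Stability of Quantum Systems II: Exponential Stability

A state $\rho$ is *warm* if $\rho\le c\sigma$ for some $c>0$ and $\sigma\in\mathscr C_*$. It *converges exponentially* if $d(\rho_t,\mathscr C_*)\le Ce^{-\beta t}$, where both $C$ and $\beta>0$ may depend on $\rho$.

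For a positive observable $V\ge1$, let $\mathfrak I_V$ be the Banach space of operators $x=V^{-1/2}yV^{-1/2}$ with $y\in\mathfrak I_1(\mathscr H)$, normed by $\|x\|_V=\|y\|_1$. A state belongs to $\mathfrak I_V$ exactly when $\operatorname{tr}(\rho V)<\infty$, and then $\|\rho\|_V=\operatorname{tr}(\rho V)$.

We need two lemmas. The first turns a bound on expectations in warm states into an operator inequality.

**Lemma 12.** *Let $\sigma$ be a state, and let $0\le X\le1$, $m\ge0$ and $\eta>0$. Suppose that*
$$\operatorname{tr}(\omega X)\le m\operatorname{tr}\omega+\eta\qquad\text{whenever }0\le\omega\le\sigma.$$
*Then there is an operator $0\le Y\le1$ with $X\le4m+4Y$ and $\operatorname{tr}(\sigma Y)\le2\eta$.*

**Proof.** Let $P$ be a spectral projection of $\sigma$ for finitely many nonzero eigenvalues, with $\operatorname{tr}(\sigma(1-P))\le\eta$. The operator $\sigma_P=\sigma P$ is invertible on the range of $P$. Put $Z=\sigma_P^{1/2}(X-m)\sigma_P^{1/2}$, and let $E$ be the support projection of its positive part $Z_+$. The hypothesis, applied to $\omega=\sigma_P^{1/2}E\sigma_P^{1/2}$, gives $\operatorname{tr}Z_+\le\eta$.

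The positive operator $Y_1=\sigma_P^{-1/2}Z_+\sigma_P^{-1/2}+(1-P)$ then satisfies $\operatorname{tr}(\sigma Y_1)\le2\eta$ and
$$X\le2PXP+2(1-P)X(1-P)\le2m+2Y_1.$$
The function $g(x)=2x/(1+x)$ is operator monotone on $[0,\infty)$, and $g(x)\ge x$ on $[0,1]$. Hence
$$X\le g(X)\le g(2m+2Y_1)\le4m+4Y_1(1+2Y_1)^{-1}.$$
Take $Y=Y_1(1+2Y_1)^{-1}$. ∎

The second lemma serves the sufficiency direction. For classical Markov processes, the link between Lyapunov inequalities and quasi-compactness is well known; see Wu (2004).

**Lemma 13.** *Let $V\ge1$ be a positive observable and let $\gamma>0$. Let $K\ge0$ be bounded, with $\tilde K=V^{-1/2}KV^{-1/2}$ compact. If*
$$\mathcal L(V)\le K-\gamma V,\tag{7}$$
*then $\mathcal S_t$ restricts to a bounded, strongly continuous, quasi-compact semigroup on $\mathfrak I_V$.*

**Proof.** Let $\rho\in\mathfrak I_V$ be a state, and put $h(t)=\operatorname{tr}(\rho_tV)-\|K\|/\gamma$. By (2), $h$ is locally bounded and $h(t)+\gamma\int_0^th$ is nonincreasing. Stieltjes integration by parts shows that $e^{\gamma t}h(t)$ is nonincreasing. Thus $\operatorname{tr}(\rho_tV)\le M\operatorname{tr}(\rho V)$, where $M=1+\|K\|/\gamma$.

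Consequently the operators $\tilde A_k=V^{1/2}A_kV^{-1/2}$ satisfy $\sum_k\tilde A_k^*\tilde A_k\le M$. Under the isometry between $\mathfrak I_V$ and $\mathfrak I_1(\mathscr H)$, the map $\mathcal S_t$ becomes $\tilde{\mathcal S}_ty=\sum_k\tilde A_ky\tilde A_k^*$, which has norm at most $M$. Let $\tilde{\mathcal T}_t$ be its adjoint.

Let $y\ge0$ and $t\to0$. The matrix elements of $\tilde{\mathcal S}_ty$ converge to those of $y$ on the dense range of $V^{-1/2}$, and hence everywhere. Also $\limsup\operatorname{tr}\tilde{\mathcal S}_ty\le\operatorname{tr}y$, by (2). Applying (1) with finite-rank projections gives convergence in trace norm. So $\tilde{\mathcal S}_t$ is strongly continuous. Let $\mathcal A$ be its generator.

Put $\mathcal Jy=(\tilde Ky+y\tilde K)/2$, and let $\mathcal Z_t$ be the semigroup generated by $\mathcal A-\mathcal J$. It is positive by the product formula in (S3) of the Appendix, since $e^{-t\mathcal J}y=e^{-t\tilde K/2}ye^{-t\tilde K/2}$. For positive $y$ in the domain of $\mathcal A$, differentiating (2) at zero gives
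$$\operatorname{tr}((\mathcal A-\mathcal J)y)\le-\gamma\operatorname{tr}y.$$
The set of such $y$ is invariant under $\mathcal Z_t$ and dense in the positive cone. Therefore $\operatorname{tr}\mathcal Z_ty\le e^{-\gamma t}\operatorname{tr}y$ for all $y\ge0$.

Let $P_n\uparrow1$ be finite-rank projections. The variation of constants formula in (S3) gives, for $y\ge0$,
$$\operatorname{tr}\big((1-P_n)\tilde{\mathcal S}_ty\big)\le\Big(e^{-\gamma t}+\int_0^t\|\tilde{\mathcal T}_s(1-P_n)\tilde K\|\,ds\Big)\operatorname{tr}y.$$
For each $s$, the operators $\tilde{\mathcal T}_s(1-P_n)$ decrease strongly to zero. Since $\tilde K$ is compact, the integral tends to zero by dominated convergence. For large $n$, (1) therefore gives
$$\|\tilde{\mathcal S}_ty-P_n(\tilde{\mathcal S}_ty)P_n\|_1\le2(2Me^{-\gamma t})^{1/2}\operatorname{tr}y,\qquad y\ge0.$$
Splitting a general $y$ into four positive parts costs a factor of at most two. For large $t$, the map $\tilde{\mathcal S}_t$ is thus at distance less than one from a finite-rank map. ∎

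The second main result follows.

**Theorem 14.** *For a QDS, the following are equivalent.*

**(E1)** *$\mathscr C_*$ is nonempty and finite-dimensional, every warm state converges exponentially, and at least one faithful state converges exponentially.*

**(E2)** *The QDS is non-oscillating, and (7) holds for some $V,\gamma,K$ as in Lemma 13.*

**(E3)** *There are a positive observable $V\ge1$, a finite-rank map $\Pi$ on $\mathfrak I_V$, and $C,\beta>0$ such that $\mathfrak I_V$ is invariant and*
$$\|\mathcal S_tx-\Pi x\|_V\le Ce^{-\beta t}\|x\|_V\qquad(x\in\mathfrak I_V,\ t\ge0).$$

*In (E2), $K$ can be chosen to be a multiple of a finite-rank projection. The non-oscillation condition can be omitted if $\mathscr C_*$ has at most one element. Finally, (E2) holds with a bounded $V$ if and only if $\mathscr C_*$ is finite-dimensional and GES.*

**Proof.** *(E1) implies (E2).* Let $\rho^0$ be the faithful state in (E1), and take $\sigma$ in the relative interior of $\mathscr C_*$. For some $\varepsilon>0$, we have $\sigma+\varepsilon(\sigma-\sigma')\in\mathscr C_*$ for all $\sigma'\in\mathscr C_*$. Hence, with $\kappa=1+1/\varepsilon$,
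$$\sigma'\le\kappa\sigma\qquad(\sigma'\in\mathscr C_*).\tag{8}$$

The operators $\mathcal T_t(1-P_+)$ decrease, and their expectation in $\rho^0$ tends to zero. Since $\rho^0$ is faithful, (5) holds. Warm states are dense among the states on $\mathscr H_+$, so (1) and contractivity show that $\mathscr C_*$ is GAS. In particular, the QDS is non-oscillating, and $\Pi=\lim_t\mathcal S_t$ exists strongly.

We first make the rates uniform. By (E1) and (4), the closed, convex, symmetric sets
$$\big\{Y\in\mathfrak B(\mathscr H):\ \|(\mathcal S_t-\Pi)(\sigma^{1/2}Y\sigma^{1/2})\|_1\le ne^{-t/n}\text{ for all }t\big\},\qquad n\ge1,$$
cover $\mathfrak B(\mathscr H)$. By Baire's theorem, one of them contains a ball about zero. Every $0\le\omega\le\sigma$ has the form $\sigma^{1/2}Y\sigma^{1/2}$ with $0\le Y\le1$. So there are $C_0,\beta>0$ such that
$$\|\mathcal S_t\omega-\Pi\omega\|_1\le C_0e^{-2\beta t}\quad\text{for }0\le\omega\le\sigma\text{ and for }\omega=\rho^0.\tag{9}$$

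For bounded $X\ge0$, put
$$p(X)=\operatorname{tr}(\sigma X)+\sup_{s\ge0}\operatorname{tr}(\rho^0_sX).$$
We claim that there is a constant $C$ with the following property. For every $0\le X\le1$ and $t\ge0$, some $0\le Y\le1$ satisfies
$$\mathcal T_t(X)\le4Cp(X)+4Y,\qquad p(Y)\le Ce^{-\beta t}.\tag{10}$$

By (8) and (9), Lemma 12 applies to $\mathcal T_{t/2}(X)$ with $m=\kappa\operatorname{tr}(\sigma X)$ and $\eta=C_0e^{-\beta t}$. Let $Y'$ be the resulting operator, and set $Y=\mathcal T_{t/2}(Y')$. Then $\mathcal T_t(X)\le4m+4Y$ and $\operatorname{tr}(\sigma Y)\le2\eta$. Using (8) and (9) again,
$$\operatorname{tr}(\rho^0_sY)=\operatorname{tr}(\rho^0_{s+t/2}Y')\le\kappa\operatorname{tr}(\sigma Y')+\eta\le(2\kappa+1)\eta.$$
This proves (10).

We now iterate (10) over doubling times. Let $\gamma=\beta/8$. For a time $\tau>0$ and a finite-rank projection $P$, both chosen below, set
$$\tau_j=2^j\tau,\qquad X_0=1-P,\qquad a_0=1,\qquad a_{j+1}=4e^{\gamma\tau_j}a_j.$$
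Let $X_{j+1}$ be the operator given by (10) for $X=X_j$ and $t=\tau_j$. For $j\ge1$, we have $p(X_j)\le Ce^{-\beta\tau_j/2}$. Since $a_{j+1}\le4^{j+1}e^{2\gamma\tau_j}$,
$$\theta:=C\sum_{j\ge0}a_{j+1}p(X_j)\le4Ce^{\gamma\tau}p(1-P)+C^2\sum_{j\ge1}4^{j+1}e^{-\beta2^j\tau/4}.$$
Choose $\tau$ so large that the last term is at most $1/4$. The orbit of $\rho^0$ is relatively compact, so we can then choose $P$ to make the first term at most $1/4$. Thus $\theta\le1/2$.

Define
$$G_j=a_j\int_0^{\tau_j}e^{\gamma s}\mathcal T_s(X_j)\,ds,\qquad G=\sum_{j\ge0}G_j.$$
We have $\operatorname{tr}(\rho^0G)\le(4\gamma)^{-1}\sum_ja_{j+1}p(X_j)<\infty$, so $G$ is a positive observable. By (3) and (10),
$$(\mathcal L+\gamma)G_j\le a_{j+1}X_{j+1}-a_jX_j+Ca_{j+1}p(X_j).$$
These inequalities telescope:
$$(\mathcal L+\gamma)\sum_{j<n}G_j\le a_nX_n+P-\tfrac12.\tag{11}$$

Let $\rho$ be a state with $\operatorname{tr}(\rho G)<\infty$, and fix $t$. Once $\tau_n\ge t$,
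$$a_n\int_0^t\operatorname{tr}(\rho_sX_n)\,ds\le\operatorname{tr}(\rho G_n),$$
and the right side tends to zero. We can therefore pass to the limit in the integrated form of (11), by monotone convergence. If $\operatorname{tr}(\rho G)=\infty$, the limiting inequality is trivial. This proves $\mathcal L(G)\le P-(\tfrac12+\gamma G)$. The observable $V=1+2\gamma G$ then satisfies
$$\mathcal L(V)\le2\gamma P-\gamma V.$$

*(E2) implies (E3).* By Lemma 13 and fact (S2) of the Appendix, on $\mathfrak I_V$ we have
$$\mathcal S_t=\sum_{j=1}^me^{i\nu_jt}\Pi_j+O(e^{-\beta t})\tag{12}$$
in operator norm, for some $\beta>0$. The $\Pi_j$ are finite-rank eigenprojections. Non-oscillation leaves only the frequency zero, which gives (E3).

Even without that assumption, (12) shows that the time averages of every state in $\mathfrak I_V$ converge to an invariant state. By density, (5) holds. If $\mathscr C_*$ has at most one element, Proposition 4 therefore shows that non-oscillation is automatic.

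*(E3) implies (E1).* For a state $\rho\in\mathfrak I_V$, the limit $\Pi\rho$ is an invariant state. For $\sigma\in\mathscr C_*$, contractivity gives $\|\sigma-\Pi\rho\|_1\le\|\sigma-\rho\|_1$. Since such $\rho$ are dense, $\mathscr C_*$ lies in the finite-dimensional range of $\Pi$. In particular, all warm states belong to $\mathfrak I_V$. So does some faithful state, because $D(V)$ is dense. All these states converge exponentially.

*The bounded case.* If (E2) holds with $V$ bounded, then $\|\cdot\|_V$ is equivalent to $\|\cdot\|_1$. Applying (E3) to $x=\rho-\sigma$ with $\sigma\in\mathscr C_*$ gives GES.

Conversely, let $\mathscr C_*$ be finite-dimensional and GES. By compactness, some finite-rank projection $P$ satisfies $\operatorname{tr}(\sigma(1-P))\le1/8$ on $\mathscr C_*$. Choose $\tau>0$ with $d(\rho_\tau,\mathscr C_*)\le1/8$ for all $\rho$. Then $\mathcal T_\tau(1-P)\le1/4$. Put
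$$\gamma=\tau^{-1}\log2,\qquad G=\int_0^\tau e^{\gamma s}\mathcal T_s(1-P)\,ds.$$
Identity (3) gives $(\mathcal L+\gamma)G\le P-\frac12$. Hence $V=1+2\gamma G$ is a bounded solution of (7), with $K=2\gamma P$. ∎

For reversible diffusions, Lyapunov and Poincaré inequalities are equivalent under suitable regularity assumptions (Bakry et al., 2008; Cattiaux et al., 2013). Theorem 14 gives a quantum counterpart. For a faithful state $\sigma$, let $\langle X,Y\rangle_\sigma=\operatorname{tr}(\sigma^{1/2}X^*\sigma^{1/2}Y)$ be the KMS inner product, with norm $\|\cdot\|_\sigma$.

**Corollary 15.** *Suppose that $\mathscr C_*=\{\sigma\}$ with $\sigma$ faithful. If there are $C,\beta>0$ such that*
$$\|\mathcal T_t(X)\|_\sigma\le Ce^{-\beta t}\|X\|_\sigma\qquad\text{whenever }\operatorname{tr}(\sigma X)=0,\tag{13}$$
*then (E2) holds. If every $\mathcal T_t$ is symmetric for $\langle\cdot,\cdot\rangle_\sigma$, then conversely (E2) implies (13) with $C=1$ and some $\beta>0$.*

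**Proof.** For bounded $X,Y$ and $x=\sigma^{1/2}Y^*\sigma^{1/2}$,
$$\operatorname{tr}\big((\mathcal S_tx-\sigma\operatorname{tr}x)X\big)=\big\langle Y,\mathcal T_t(X-\operatorname{tr}(\sigma X))\big\rangle_\sigma.$$
Since $\|\cdot\|_\sigma\le\|\cdot\|$, estimate (13) makes all warm states converge exponentially. The state $\sigma$ is itself faithful, so (E1) holds.

Conversely, assume symmetry and (E3). Then $x\in\mathfrak I_V$ and $\Pi x=\sigma\operatorname{tr}x$. Taking $Y=X$ with $\operatorname{tr}(\sigma X)=0$ gives
$$\|\mathcal T_tX\|_\sigma^2=\langle X,\mathcal T_{2t}X\rangle_\sigma\le C_Xe^{-2\beta t}.$$
We remove the constant by the usual log-convexity argument. Iterating $\|\mathcal T_tX\|_\sigma^2\le\|X\|_\sigma\|\mathcal T_{2t}X\|_\sigma$ gives
$$\|\mathcal T_tX\|_\sigma\le\|X\|_\sigma^{1-2^{-n}}\|\mathcal T_{2^nt}X\|_\sigma^{2^{-n}}.$$
Letting $n\to\infty$ proves (13) with $C=1$. ∎

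**Remark 16.** The two convergence requirements in (E1) have different roles. The warm states control relaxation inside $\mathscr H_+$. The faithful state controls what happens to states that start outside $\mathscr H_+$. In Example 5.1, the only warm state is the invariant one, yet $\mathscr C_*$ is not GAS.

## 5. Examples

Both examples have zero Hamiltonian and a bounded generator
$$\mathcal L(X)=\sum_k\big(L_k^*XL_k-\tfrac12L_k^*L_kX-\tfrac12XL_k^*L_k\big).$$
They explain the form of the conditions in Theorem 8. We write $N|n\rangle=n|n\rangle$.

### 5.1 Strict Decrease Without Asymptotic Stability

On $\ell^2(\mathbb N_0)$, take
$$L_1=\sqrt2\sum_{n\ge1}|n+1\rangle\langle n|,\qquad L_2=\sum_{n\ge1}|n-1\rangle\langle n|.$$
For a bounded sequence $(v_n)$, the operator $\mathcal L(v(N))$ is diagonal. Its entry at $0$ vanishes, and its entry at $n\ge1$ is $2(v_{n+1}-v_n)+(v_{n-1}-v_n)$.

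The operator $V=1-3^{-N}$ is bounded and has strictly increasing eigenvalues. It satisfies
$$\mathcal L(V)=-\tfrac23\sum_{n\ge1}3^{-n}|n\rangle\langle n|.$$
Thus $\operatorname{tr}(\rho V)>0$ and $\operatorname{tr}(\rho\mathcal L(V))<0$ for every state other than $|0\rangle\langle0|$. In particular, $\mathscr C_*=\{|0\rangle\langle0|\}$. All hypotheses of the asymptotic stability assertion in the criterion of Emzir et al. (2020, §3) hold.

However, $\mathcal L(1-2^{-N})=0$. Starting from $|1\rangle\langle1|$, the expectation of $1-2^{-N}$ stays equal to $1/2$. Hence $d(\rho_t,\mathscr C_*)\ge1/2$ for all $t$. So that assertion fails as stated, and the second inequality in (A1) cannot be replaced by strict positivity of $W$ outside $\mathscr H_0$.

### 5.2 A System That Needs Both Lyapunov Conditions

On $\ell^2(\mathbb N_0\cup\{\star\})$, use one coupling operator $\sqrt r\,|j\rangle\langle i|$ for each of the following transitions $i\to j$ of rate $r$:

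- $n\to n+1$ at rate $1$, for $n\ge0$;
- $n\to n-1$ at rate $2$, for $n\ge1$;
- $\star\to n$ at rate $n^{-2}$, for $n\ge1$.

The off-diagonal entries of $\rho_t$ decay, and its diagonal follows the corresponding Markov chain. There is therefore exactly one invariant state. Condition (A1) holds with $U=W=|\star\rangle\langle\star|$. On $\mathscr H_0=\ell^2(\mathbb N_0)$, Dynkin's formula gives $\mathcal L(N^2)\le3-2N$. By Theorem 8, the invariant state is GAS.

We show that (A2) has no solution on the whole space. Suppose that $V,B,F$ were one, and let $v_n,b_n,f_n$ be their values at $|n\rangle$. Choose a unit vector $\psi\in D(V)\cap D(B)$ with $\langle\star|\psi\rangle\ne0$. For $t>0$, the state evolved from $\psi$ dominates a positive multiple of $|0\rangle\langle0|+\sum_{n\ge1}n^{-2}|n\rangle\langle n|$. Hence all $v_n$ and $b_n$ are finite, and
$$\sum_{n\ge1}n^{-2}v_n<\infty.\tag{14}$$

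The sequence $(b_n)$ is nonnegative and superharmonic for an irreducible recurrent chain, so it is constant. Coercivity gives $f_n\to\infty$. Apply (2) to $|n\rangle\langle n|$, divide by $t$, and let $t\to0$. With $\delta_n=v_n-v_{n-1}$, this gives $\delta_{n+1}-2\delta_n\le-1$ for all large $n$, that is,
$$\delta_{n+1}-1\le2(\delta_n-1).$$
If $\delta_n<1$ for one such $n$, then $v_m\to-\infty$, which is impossible. Hence $\delta_n\ge1$ for all large $n$, contradicting (14). So one cannot always take $U=0$ in Theorem 8.

## 6. Conclusion

For identity-preserving quantum dynamical semigroups on a separable Hilbert space, global asymptotic stability of the invariant states is equivalent to a pair of Lyapunov conditions together with the absence of undamped oscillations. For irreducible semigroups, Foster's single inequality is necessary and sufficient. We also characterized exponential convergence when the invariant set is finite-dimensional, and global exponential stability when it consists of all states on a subspace.

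Exponential stability of other infinite-dimensional invariant sets is not treated here. The converse constructions use the semigroup itself, so they establish that a Lyapunov operator exists without giving a closed formula in terms of the coupling operators.

## Appendix

### Limits of Quadratic Forms

The following is the compactness theorem of Γ-convergence, specialized to quadratic forms; see Dal Maso (1993).

**Lemma 17.** *Let $(V_n)$ be a sequence of bounded positive operators. After passing to a subsequence, there is an extended observable $V$ with the following properties.*

1. *If $n_j\to\infty$ and $\psi_j\to\psi$ in norm, then $V[\psi]\le\liminf_jV_{n_j}[\psi_j]$.*
2. *For every $\psi\in D(V)$, there are $n_j\to\infty$ and $\psi_j\to\psi$ in norm with $\limsup_jV_{n_j}[\psi_j]\le V[\psi]$.*

**Proof.** The operators $V_{n,m}=mV_n(m+V_n)^{-1}$ increase with $m$, lie between $0$ and $m$, and satisfy
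$$V_{n,m}[\psi]=\min_\chi\big(V_n[\chi]+m\|\psi-\chi\|^2\big).\tag{15}$$
By a diagonal argument, we may assume that $V_{n,m}\to V^{(m)}$ in the weak operator topology for each integer $m\ge1$. Put $V=\sup_mV^{(m)}$.

For part 1, take $\chi=\psi_j$ in (15), let $j\to\infty$, and then let $m\to\infty$.

For part 2, choose $n_j\ge j$ with $V_{n_j,j}[\psi]\le V[\psi]+1/j$, and let $\psi_j$ be the minimizer in (15). Then
$$V_{n_j}[\psi_j]+j\|\psi-\psi_j\|^2\le V[\psi]+1/j,$$
which gives both assertions. ∎

### Semigroup Theory

We use three standard facts about a strongly continuous semigroup $\mathcal S_t$ with generator $\mathcal A$ on a Banach space (Engel and Nagel, 2000).

**(S1)** If all orbits are relatively compact, the space is the direct sum of $\{x:\mathcal S_tx\to0\}$ and the closed span of the eigenvectors of $\mathcal A$ with eigenvalues in $i\mathbb R$ (§V.2).

**(S2)** The semigroup is *quasi-compact* if some $\mathcal S_t$ is at distance less than one from a compact operator. If it is also bounded, then $\mathcal S_t=\sum_{j=1}^me^{i\nu_jt}\Pi_j+O(e^{-\beta t})$ in operator norm, with $\beta>0$, real $\nu_j$, and finite-rank eigenprojections $\Pi_j$ (§V.3).

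**(S3)** If $\mathcal J$ is bounded, then $\mathcal A-\mathcal J$ generates a strongly continuous semigroup $\mathcal Z_t$. For every $y$ (§§III.1 and III.5),
$$\mathcal Z_ty=\lim_{n\to\infty}\big(\mathcal S_{t/n}e^{-t\mathcal J/n}\big)^ny,\qquad\mathcal S_ty=\mathcal Z_ty+\int_0^t\mathcal S_s\mathcal J\mathcal Z_{t-s}y\,ds.$$
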